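# Sharp Storage Capacity of Hyperbolic Associative Memory Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic Associative Memory Networks (HAMNs) place a regularized log-sum-exp energy on a space of curvature $-c$. Hao, Zhang and Wu showed, under two dynamical hypotheses, that a HAMN stores $e^{\gamma(d-1)}$ random memories on the shell of radius $K\sqrt{d-1}$ for each $\gamma<1/4$. We determine the capacity of the same model without those hypotheses. It is $\exp((\tfrac12K\sqrt c+o(1))d^{3/2})$, which is superexponential in the dimension. We compute it up to a factor $1+o(1)$ and prove a Poisson law for the number of wells lost at the threshold. For memories placed arbitrarily in a ball, we find the optimal capacity up to a factor $e^{O(\sqrt d)}$. In fixed dimension and radius $R$ it has order $e^{(d-1)\sqrt cR}R^{-(d-1)/2}$, so the sphere-packing bound is not attained. The configurations that reach this capacity correct noise of every magnitude in all but a vanishing fraction of directions.

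## 1. Introduction

An associative memory encodes patterns as wells of an energy and recalls them by descent (Hopfield, 1982). With exponential interactions, the number of random patterns it holds can be exponential in the dimension (Demircigil et al., 2017; Ramsauer et al., 2021). Hao, Zhang and Wu (2026) moved this construction to hyperbolic space and gave two capacity results. Their Proposition B.4 bounds the number of disjoint basins of a fixed size in a ball of radius $R$ by a constant times $e^{(d-1)\sqrt cR}$. Their Theorem B.10 gives $e^{\gamma(d-1)}$ random memories with disjoint invariant basins, for $\gamma<1/4$ and $R=K\sqrt{d-1}$. That theorem assumes softmax domination and an inward-pointing retrieval field, and a remark sketches why both hold for gradient retrieval.

These results leave the benefit of curvature undetermined. The exponent $\gamma$ involves neither $c$ nor $K$, and Euclidean networks already have exponential capacity. The packing bound does involve curvature, but it counts balls rather than wells.

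We count the wells directly. The regularizer pulls each well toward the origin by a distance logarithmic in the radius. This displacement sets the angular resolution of the network, and the capacities follow from it. Our contributions are:

- **Exact random capacity.** We find the threshold for storing all random shell memories up to a factor $1+o(1)$, and we account for every local minimum at that load. The log-capacity has order $d^{3/2}$. The same holds under the invariant-ball criterion of Hao et al.
- **Optimal capacity.** We prove an upper bound for every configuration in a ball, with no separation assumption, and match it up to $e^{O(\sqrt d)}$.
- **Unbounded noise tolerance.** The matching configurations recall each memory from cues at every distance, outside a vanishing set of directions.

## 2. Preliminaries

### 2.1. The HAMN energy

We measure distance by $D=\sqrt c\,d_{\mathcal M}$, so the metric $g$ has curvature $-1$. This multiplies gradients by a constant only. Put
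$$n=d-1,\qquad \lambda=1/c,\qquad L=\sqrt c\,R .$$
For memories $x_1,\dots,x_N$ and a reference point $p$, let $f_j(\xi)=\cosh D(x_j,\xi)$ and $r=D(p,\xi)$. The energy of Hao et al. (2026, Appendix B) and its softmax weights are
$$E=-\frac1\theta\log\sum_je^{-\theta f_j}+\frac\lambda2r^2,\qquad w_i=\frac{e^{-\theta f_i}}{\sum_je^{-\theta f_j}} .$$
Write $E_i=f_i+\lambda r^2/2$ for the energy of $x_i$ alone.

A **well** is a local minimum of $E$. A well **stores** $x_i$ if $w_i>1/2$ there, so no well stores two memories. Retrieval is by the flow $\dot\xi=-\nabla E$. Its trajectories are bounded because $E\to\infty$ as $r\to\infty$. The **shell** is the sphere of radius $L$ about $p$, and **random memories** are independent and uniform on it.

**Regime.** The parameters $\theta,c>0$ are fixed, $L\to\infty$, and $3\le d\le L^3$. This covers both settings of Hao et al.: fixed $d$, and $R=K\sqrt{d-1}$. All statements are for $L$ sufficiently large. Constants $C$ may change from line to line and depend only on $\theta$ and $c$.

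### 2.2. Geometric primitives

**Primitive 1: distance.** In polar coordinates about $p$, write $\xi=(r,v)$ and $x_j=(L_j,u_j)$ with $v,u_j\in S^n$. The law of cosines reads
$$f_j=\cosh(L_j-r)+\tfrac12\sinh L_j\sinh r\,|u_j-v|^2. \tag{1}$$

**Primitive 2: derivatives.** We have $|\nabla f_j|^2=f_j^2-1$ and $\operatorname{Hess}f_j=f_jg$. The eigenvalues of $\operatorname{Hess}(r^2/2)$ are $1$ and $r\coth r$. With $\bar f=\sum_jw_jf_j$,
$$\nabla E=\sum_jw_j\nabla f_j+\lambda r\,\partial_r,\qquad \operatorname{Hess}E=\bar f g+\lambda\operatorname{Hess}\frac{r^2}2-\theta\operatorname{Cov}_w(\nabla f_j). \tag{2}$$

**Primitive 3: random directions.** For independent uniform $u,u'\in S^n$, the variable $|u-u'|^2/4$ has law $\mathrm{Beta}(n/2,n/2)$. Its normalizing constant is $\mathsf B_n=\Gamma(n/2)^2/\Gamma(n)\ge2^{3-n}/n$. Hence, for $0\le t\le1$,
$$Q(t):=\mathbb P(|u-u'|\le2t)=\frac2{\mathsf B_n}\int_0^ts^{n-1}(1-s^2)^{n/2-1}\,ds .$$
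It follows that
$$t^n\le Q(t)\le(2t)^n,\qquad Q(bt)\le b^nQ(t)\ \ (b\ge1),\qquad Q(t)\sim\frac{2t^n}{n\mathsf B_n}\ \ (nt^2\to0). \tag{3}$$
By (1), two random memories are within distance $D$ with probability
$$q(D)=Q\big(\sinh(D/2)/\sinh L\big).$$
The bounds $1-ns\le\mathbf 1_{s\le1}(1-s)^{n/2-1}\le1$ for $s\ge0$ also give
$$\Phi(k):=\mathbb E\,e^{-k|u-u'|^2/2}=\big(1+O(n^2/k)\big)\frac{\Gamma(n)}{\Gamma(n/2)\,(2k)^{n/2}} . \tag{4}$$

## 3. Main Results

### 3.1. Capacity scales

Define $r_0,r_1\in(0,L)$ by
$$\sinh(L-r_0)=\lambda r_0,\qquad \sinh(L-r_1)=\lambda r_1+\frac1{2\theta}.$$
The well of a lone shell memory lies at radius $r_0$. We will see that two wells merge at radius approximately $r_1$. Put $\kappa(r)=\theta\sinh L\sinh r$, $\kappa_0=\kappa(r_0)$ and $\kappa_1=\kappa(r_1)$. For $\nu=0,1$,
$$L-r_\nu=\log(2\lambda L)+O\Big(\frac{\log L}L\Big),\qquad \kappa_\nu=\frac{\theta e^{2L}}{8\lambda L}\Big(1+O\Big(\frac{\log L}L\Big)\Big). \tag{5}$$
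The two capacity scales are
$$M=\frac{\Gamma(n/2)}{\Gamma(n)}(2\kappa_0)^{n/2},\qquad N_*=(n\mathsf B_n)^{1/2}\,\kappa_1^{n/4}.$$
Stirling's formula gives
$$\log M=\frac n2\log\frac{e\kappa_0}n+O(1)\sim nL,\qquad \log N_*=\frac n4\log\frac{\kappa_1}4+O(\log n)\sim\frac{nL}2. \tag{6}$$

### 3.2. Arbitrary memories in a ball

Call $x_i$ **robustly stored** if it is stored at a well $\xi_i$ with the following property. For all unit vectors $\omega$ at $x_i$ outside a set of uniform measure at most $(2L^{-1/16})^n$, and for **every** $\rho\ge0$, the flow from $\exp_{x_i}(\rho\omega)$ converges to $\xi_i$.

**Theorem 3.1** (Optimal capacity)**.**

1. *In any configuration contained in the closed ball of radius $L$ about $p$, at most $e^{C\sqrt d}M$ memories are stored.*
2. *Each of $N$ random memories is robustly stored with probability at least $1-e^{C\sqrt d}N/M$.*
3. *There is a shell configuration of at least $e^{-C\sqrt d}M$ memories, all robustly stored.*

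For fixed $d$, the optimal capacity is therefore $\Theta(e^{nL}L^{-n/2})$. This is smaller than the packing bound by a factor of order $L^{n/2}$.

### 3.3. Random memories on a shell

**Theorem 3.2** (Exact random capacity)**.** *Take $N$ random memories with $N/N_*\to\tau\in[0,\infty]$. Then*
$$\mathbb P(\text{all memories are stored})\longrightarrow e^{-\tau^2}.$$
*If $\tau<\infty$, then $N$ minus the total number of wells converges in law to $\mathrm{Poisson}(\tau^2)$.*

Thus the capacity at a fixed failure probability $\zeta\in(0,1)$ is $(1+o(1))\sqrt{-\log(1-\zeta)}\,N_*$. When $N=o(N_*)$, with high probability there is one well per memory and no other well anywhere.

For $R=K\sqrt n$, substituting (5) into (6) gives
$$\log N_*=\frac{K\sqrt c}2\,n^{3/2}-\frac n8\log n+\frac n4\log\frac{\theta\sqrt c}{32K}+O_K(\sqrt n\log n),$$
$$\log M=K\sqrt c\,n^{3/2}-\frac{3n}4\log n+\frac n2\log\frac{e\theta\sqrt c}{8K}+O_K(\sqrt n\log n).$$

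### 3.4. Basins of a prescribed radius

Hao et al. ask for disjoint balls around the memories that are invariant under one damped retrieval step. The improvement persists under that criterion. Call the closed ball $\bar B(x_i,\rho)$ a **retrieval basin** if both of the following hold:

- For all sufficiently small $s>0$, the step $\xi\mapsto\exp_\xi(-s\nabla E)$ maps the ball into its interior.
- The flow from every point of the ball converges to one well, which stores $x_i$.

**Theorem 3.3** (Capacity at a given radius)**.** *Let $10\log L\le\rho<L$, and suppose $N_\rho:=(2/q(2\rho))^{1/2}\to\infty$. Take $N$ random memories with $N/N_\rho\to\tau\in[0,\infty]$. The probability that the balls $\bar B(x_i,\rho)$ are pairwise disjoint retrieval basins tends to $e^{-\tau^2}$.*

By (3), $\log N_\rho=\frac n2(L-\rho)+O(n)$. For $R=K\sqrt n$ and $\rho=\beta L$ with $0<\beta<1$, this is asymptotic to $\frac12(1-\beta)K\sqrt c\,d^{3/2}$. Radii proportional to $L$ are the ones used in Remark B.12 of Hao et al.

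*Table 1.* Comparison of capacity bounds.

| Quantity | Hao et al. (2026) | This paper |
|---|---|---|
| Random log-capacity, $R=K\sqrt n$ | at least $\gamma n$ for $\gamma<1/4$, conditionally | $\sim\frac12K\sqrt c\,n^{3/2}$ |
| Converse for random memories | none | matching up to a factor $1+o(1)$ in $N$ |
| Optimal capacity, fixed $d$ | $O(e^{nL})$, assuming separation | $\Theta(e^{nL}L^{-n/2})$ |

**Takeaway.** The optimal log-capacity is asymptotic to $(d-1)\sqrt cR$. Random memories reach it if a vanishing fraction may be lost, and reach half of it if none may be lost.

## 4. Related Work

**Capacity of modern Hopfield networks.** Lucibello and Mézard (2024) study exponential loads and distinguish recall of a typical pattern from recall of all patterns. Hu, Wu and Liu (2024) relate optimal storage to spherical codes. Our upper bound uses the simplest positive-definiteness inequality of energy minimization. That such bounds nearly match random configurations for Gaussian energies in high dimension is due to Cohn and de Courcy-Ireland (2018). The additional work here is to apply the inequality to displaced wells and to memories at different radii. The merging of two equal Gaussian bumps is classical (Behboodian, 1970). Proposition B.1 couples that bifurcation to the radial coordinate.

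**Associative memory on curved spaces.** The closest work in method is Balasubramanian and Shi (2026). For compactly supported Epanechnikov energies on manifolds, they obtain all-pattern and typical-pattern capacities of orders $q^{-1/2}$ and $q^{-1}$, where $q$ is the probability that one pattern lies in another's kernel support. They also derive Poisson laws by reducing to isolated points and pairs. We use the same scheme, whose probabilistic part goes back to Silverman and Brown (1978). In their model the collision distance is the prescribed bandwidth, and the wells sit at the memories. For HAMNs the kernel has unbounded support and the wells are displaced. The collision distance must be derived, and it equals $\log(8\lambda L/\theta)+o(1)$.

Wu et al. (2026, Theorem 4.8) state a capacity doubly exponential in the radius for an unregularized Karcher-flow update. Their criterion is that one update lands within a fixed tolerance of the target, under noise that decays exponentially with the radius. It does not require distinct memories to have distinct attractors, so their larger count measures a different quantity. Theorem 3.1 rules out a doubly exponential count of stored HAMN memories in our regime.

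## 5. Discussion

Curvature and radius determine the leading term of the log-capacity. Temperature and the displacement caused by the regularizer enter at lower order. The analysis has four limitations:

- Theorem 3.1 leaves a factor $e^{O(\sqrt d)}$ undetermined when $d$ grows.
- Unbounded noise tolerance holds for most directions, not for adversarial ones.
- The dynamical statements concern gradient retrieval, not the base-point update in Algorithm 1 of Hao et al. The counts of wells do not depend on the update rule.
- The results are asymptotic in $L$, and we have not optimized the constants.

# A. Location of the Wells

We first record what the first- and second-order conditions imply for an arbitrary configuration.

**Lemma A.1** (A priori bounds)**.** *Suppose all $L_j\le L$.*

1. *Every critical point has $r\le r_0$.*
2. *Every well has $\bar f\le C(d+L)$. In particular, it is within $O(\log L)$ of some memory.*
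3. *If a well stores $x_i$, then $f_i\le C(d+L)$ there. If also $r>0$, then*
$$\theta|\nabla E_i|^2\le\bar f+\lambda r\coth r\le\frac{\sinh L}{\sinh r}.$$
4. *A stored memory has at most one other memory within distance $L^{-4}$.*

*Proof.* (1) For $r>0$, formula (1) gives $\partial_rf_j\ge\sinh(r-L_j)\ge\sinh(r-L)$. Hence $0=\partial_rE\ge\lambda r-\sinh(L-r)$, so $r\le r_0$.

(2) At a well, $\sum_jw_j\nabla f_j=-\lambda r\partial_r$. The trace of the covariance in (2) is therefore $\sum_jw_jf_j^2-1-\lambda^2r^2$. The Hessian has nonnegative trace and $r\coth r\le2L$, so
$$\theta\bar f^{\,2}\le\theta\sum_jw_jf_j^2\le d\bar f+2\lambda dL+\theta(1+\lambda^2L^2).$$
Solving this quadratic inequality gives the bound.

(3) The first claim follows from $w_if_i\le\bar f$. The deviation of $\nabla f_i$ from the weighted mean of the $\nabla f_j$ is $\nabla E_i$. If it is nonzero, Cauchy–Schwarz shows that the variance in its direction is at least
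$$\Big(w_i+\frac{w_i^2}{1-w_i}\Big)|\nabla E_i|^2\ge|\nabla E_i|^2 .$$
Nonnegativity of the Hessian in that direction gives the left inequality. For the right one, average the identity
$$f_j-\coth r\;\partial_rf_j=\frac{\sinh L_j}{\sinh r}\langle u_j,v\rangle$$
with weights $w_j$, and use $\sum_jw_j\partial_rf_j=-\lambda r$.

(4) If $D(x_i,x_j)\le L^{-4}$, then $f_j-f_i\le(e^{L^{-4}}-1)f_i\le C/L$ at the well storing $x_i$. Thus $w_j\ge w_i/2$. Two such memories would make the total weight exceed $1$. $\square$

# B. Proofs of the Capacity Theorems

### B.1. When two wells merge

In this subsection the memories lie on the shell and $N\le e^{L^5}$. We consider two kinds of cluster.

- An **isolated point** is a memory $x_i$ with no other memory within $\sqrt L$. Set $\Omega=\bar B(x_i,\sqrt L/3)$ and $a=0$.
- An **isolated pair** consists of $x_i,x_j$ with $D(x_i,x_j)\le\sqrt L$ and no third memory within $10\sqrt L$ of $x_i$. Set $\Omega=\bar B(x_i,3\sqrt L)$ and $a=\sqrt{\kappa_1}\,|u_i-u_j|/2$.

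By (1) and (5), $a\le e^{\sqrt L/2}$.

**Proposition B.1** (Merging threshold)**.** *For an isolated point, $\Omega$ contains exactly one well, and it stores $x_i$. For an isolated pair, $\Omega$ contains exactly one well if $a^2\le1-L^{-4}$. If $a^2\ge1+L^{-4}$, it contains exactly two wells, which store $x_i$ and $x_j$.*

*Proof.* **Step 1: a model energy.** Choose axes so that the directions of the cluster are
$$\Big(\pm a\kappa_1^{-1/2}e_1,\ \sqrt{1-a^2/\kappa_1}\Big),$$
with the plus sign for $u_i$. Introduce coordinates $(h,z)\in\mathbb R\times\mathbb R^n$ by
$$r=r_1+h,\qquad v=\Big(\kappa_1^{-1/2}z,\ \sqrt{1-|z|^2/\kappa_1}\Big).$$
On $\Omega$ we have $|h|=O(\sqrt L)$ and $|z|\le e^{O(\sqrt L)}$. For a memory in the cluster, (1) gives
$$\theta f=\theta\cosh(L-r)+\tfrac12e^h|z\mp ae_1|^2,$$
with an error whose $C^2$ norm is at most $e^{-2L+O(\sqrt L)}$.

Every other memory $x_k$ is at distance from $\Omega$ at least twice the radius of $\Omega$. Hence $w_k/w_i\le\exp(-e^{\sqrt L/2})$ on $\Omega$. The first two derivatives of $f_k$ are at most $e^{O(L)}$, and there are at most $e^{L^5}$ such memories. Consequently
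$$\theta E=F+G+\text{const}\quad\text{on }\Omega,\qquad\|G\|_{C^2}\le e^{-L},$$
where
$$F(h,z)=P(h)+\tfrac12e^h(|z|^2+a^2)-\log\cosh(e^haz_1),$$
$$P(h)=\theta\cosh(L-r_1-h)+\tfrac12\theta\lambda(r_1+h)^2 .$$
The definition of $r_1$ gives $P'(0)=-1/2$. Also $P''\ge\theta$ everywhere, and $P''\ge L/C$ for $h\le1$.

**Step 2: critical points of $F$.** Put $b=e^ha^2$, $y=e^haz_1$ and $\psi=b\operatorname{sech}^2y$. Then
$$\nabla_zF=e^h(z-a\tanh y\;e_1),\qquad \partial_hF=P'(h)+\tfrac12e^h(|z|^2+a^2)-y\tanh y .$$
The critical point equations become
$$z=a\tanh y\;e_1,\qquad y=b\tanh y,\qquad P'(h)=-\psi/2. \tag{7}$$

If $y=0$, they reduce to $z=0$ and $P'(h)+e^ha^2/2=0$, which has exactly one solution. At $h=0$ the left side equals $(a^2-1)/2$, so the solution $h$ has the sign of $1-a^2$. Hence $b-1=-2(P'(h)-P'(0))$ has the sign of $a^2-1$.

If $y\ne0$, then $b=y\coth y$ and $\psi=\Psi(y):=2y/\sinh2y\in(0,1)$. The last equation of (7) determines $h=H(y)\in(0,C/L)$, with $H(0^+)=0$. It remains to solve
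$$\log a^2=\log(y\coth y)-H(y).$$
For $y>0$, the right side has derivative
$$\frac{1-\Psi(y)}y-\frac{|\Psi'(y)|}{2P''(H(y))}.$$
The first term is at least $\min(y,1/y)/C$, and the second is at most $C\min(y,1/y)/L$. So the right side increases strictly from $0$ to $\infty$. There are exactly two solutions $\pm y$ if $a>1$, and none if $a<1$.

**Step 3: approximate critical points are nondegenerate.** Consider a point of $\Omega$ with $|\nabla F|\le e^{-L}$. There (7) holds with error at most $e^{-L+O(\sqrt L)}$. Write $\approx$ for equality up to $e^{-L/2+O(\sqrt L)}$.

Since $P'(h)\le o(1)$, we have $h\le1$ and $P''\ge L/C$. Also $|z|\le a+o(1)$ and
$$\theta\sinh(L-r)\approx\theta\lambda r+\psi/2,\qquad 0\le\psi\le ea^2.$$
Therefore $f_i\le C(L+a^2)$, and the point is interior to $\Omega$. The same estimate places all the critical points of Step 2 inside $\Omega$.

Up to $\approx$, the Hessian of $F$ is block diagonal. It equals $e^hI$ in the variables $z_2,\dots,z_n$. In the variables $(h,z_1)$ it equals
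$$\begin{pmatrix}P''+\psi/2-y^2\operatorname{sech}^2y&-e^hay\operatorname{sech}^2y\\-e^hay\operatorname{sech}^2y&e^h(1-\psi)\end{pmatrix}.$$
The top left entry is at least $L/C$, and the determinant is
$$e^h\big[(P''+\psi/2)(1-\psi)-y^2\operatorname{sech}^2y\big]. \tag{8}$$

The numbers $b$ and $\psi$ cannot both be $1+O(L^{-5})$. If they were, (7) would give $h=O(L^{-5})$, and then $a^2=be^{-h}=1+O(L^{-5})$, contrary to hypothesis. There are now two cases.

- **$|y|\le e^{-L/2}$.** Then $\psi\approx b$, so $|1-\psi|\ge L^{-5}$. The Hessian is diagonal up to $\approx$. It is nondegenerate, and it is positive definite exactly when $b<1$.
- **$|y|>e^{-L/2}$.** The middle equation of (7) gives $b\approx y\coth y$ and $\psi\approx\Psi(y)$. This forces $|y|\ge L^{-3}$. We have $1-\psi\ge\min(y^2,1)/C$ and $y^2\operatorname{sech}^2y\le\min(y^2,1)$. So (8) is at least $e^hL^{-6}$, and the Hessian is positive definite.

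In both cases every eigenvalue has absolute value at least $e^{-O(\sqrt L)}$.

**Step 4: return to $E$.** For $0\le t\le1$, any critical point of $F+tG$ in $\Omega$ has $|\nabla F|\le e^{-L}$. By Step 3 it is interior, and it is nondegenerate for $F+tG$. By compactness and the implicit function theorem, these critical points form disjoint continuous curves over $t\in[0,1]$, each of constant index. So $E$ has as many wells in $\Omega$ as $F$: one if $a<1$, and two if $a>1$.

No curve enters the range $e^{-L/2}<|y|<L^{-3}$. For $a>1$, the two wells of $E$ thus have $y\ge L^{-3}$ and $y\le-L^{-3}$. Since $w_i\approx(1+\tanh y)/2$ and $w_j\approx(1-\tanh y)/2$, they store $x_i$ and $x_j$. For an isolated point, $w_i\approx1$ throughout $\Omega$. $\square$

### B.2. An unbounded attraction basin

Near the optimal load the memories are no longer isolated, so we control their total interference instead. For shell memories, set $\eta=1/(10\sqrt d)$ and $\delta=d^{-1/9}$, and define
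$$I_i=\sum_{j\ne i}e^{-(1-3\eta)\kappa_0|u_i-u_j|^2/2},\qquad U_i=\big\{(r,v):r\ge r_0-\eta/2,\ |v-u_i|\le\delta\kappa_0^{-1/2}\big\}.$$

**Proposition B.2** (Small interference gives robust storage)**.** *There is a constant $C_0$ such that $I_i\le e^{-C_0\sqrt d}$ implies that $x_i$ is robustly stored.*

*Proof.* **Weights on $U_i$.** Put
$$t_j=\tfrac12\kappa(r)|u_j-v|^2,\qquad\gamma_j=t_j-t_i,\qquad\Delta_j=|u_j-u_i|,\qquad a_j=\sqrt{\kappa_0}\,\Delta_j.$$
Then $w_j/w_i=e^{-\gamma_j}$. For large $C_0$, the hypothesis forces $a_j\ge4$ for $j\ne i$. On $U_i$ we have $\kappa(r)\ge(1-\eta)\kappa_0$ and $\gamma_j\ge(\kappa(r)/\kappa_0)(a_j^2/2-a_j)$. Hence
$$\gamma_j\ge\frac{\kappa(r)\Delta_j^2}4,\qquad \gamma_j\ge(1-\eta)^2\frac{a_j^2}2-\frac1{2\eta}. \tag{9}$$
For $\gamma\ge0$ we have $(1+\gamma)^2e^{-\eta\gamma}\le Cd$. Therefore
$$S:=\sum_{j\ne i}(1+\gamma_j)^2e^{-\gamma_j}\le Cd\,e^{5\sqrt d}I_i\le\varepsilon_0/d,$$
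where the constant $\varepsilon_0$ can be made as small as needed by increasing $C_0$. In particular $w_i>1/2$ on $U_i$.

**Invariance.** On the face $r=r_0-\eta/2$,
$$-\partial_rE=\sinh(L-r)-\lambda r-\frac{\coth r}\theta\Big(t_i+\sum_{j\ne i}w_j\gamma_j\Big)\ge\frac{\eta\lambda L}4-C\delta^2 .$$
This is positive because $\delta^2/(\eta L)=10d^{5/18}/L\le10L^{-1/6}$.

Next consider the face $|v-u_i|=\delta\kappa_0^{-1/2}$. The velocity $\dot v$ is a positive multiple of the projection of $\sum_jw_ju_j$ onto $v^\perp$. The projection of $u_i$ has length at least $\delta\kappa_0^{-1/2}/2$. By (9),
$$\Big|\sum_jw_ju_j-u_i\Big|\le\sum_{j\ne i}w_j\Delta_j\le3S\kappa_0^{-1/2},$$
which is smaller. So $\langle v,u_i\rangle$ strictly increases on this face, and $U_i$ is forward invariant.

**Convergence.** By (1), $\sinh L/\sinh r\le4\cosh(L-r)\le4\bar f$ on $U_i$. Separating radial and angular components and using (9),
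$$\theta|\nabla f_j-\nabla f_i|^2\le\frac{\coth^2r}\theta\gamma_j^2+\frac{\sinh L}{\sinh r}\kappa(r)\Delta_j^2\le C\bar f(1+\gamma_j)^2 .$$
Thus $\theta\operatorname{Cov}_w(\nabla f_j)\preceq CS\bar fg\preceq\bar fg$, and (2) gives $\operatorname{Hess}E\succeq\lambda g$ on $U_i$.

Every trajectory in $U_i$ accumulates at a critical point in $U_i$. That point is a nondegenerate well, so the trajectory converges to it. The basins of these wells are open and disjoint, and they cover the connected set $U_i$. Hence a single well attracts all of $U_i$, and it stores $x_i$.

**Noise.** Write $\omega=\cos\chi\,\partial_r+\sin\chi\,e$, where $e$ is a unit vector orthogonal to $u_i$. In the hyperboloid model, the cue $(r,v)=\exp_{x_i}(\rho\omega)$ has spatial part
$$\sinh r\;v=(\cosh\rho\sinh L+\sinh\rho\cosh L\cos\chi)\,u_i+\sinh\rho\sin\chi\;e .$$
Suppose $\cos\chi\ge-1+2L^{-1/8}$. Then the coefficient of $u_i$ is at least $L^{-1/8}\cosh\rho\sinh L$. For every $\rho\ge0$, it follows that
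$$\sinh r\ge L^{-1/8}\sinh L,\qquad |v-u_i|\le L^{1/8}/\sinh L .$$
By (5) and $\delta\ge L^{-1/3}$,
$$\sinh r_0\le\frac{C\sinh L}L,\qquad\delta\kappa_0^{-1/2}\ge\frac{L^{1/6}}{C\sinh L}.$$
So the cue lies in $U_i$. The excluded directions have measure $Q(L^{-1/16})\le(2L^{-1/16})^n$. $\square$

### B.3. The capacity of a ball

**Lemma B.3** (Positive-definiteness bound)**.** *For $k>0$ and $u_1,\dots,u_m\in S^n$,*
$$\sum_{i,j}e^{-k|u_i-u_j|^2/2}\ge m^2\Phi(k).$$

*Proof.* The kernel equals $e^{-k}\sum_\ell k^\ell\langle u,u'\rangle^\ell/\ell!$, so it is positive semidefinite. Apply its quadratic form to the empirical measure minus the uniform measure. $\square$

*Proof of Theorem 3.1(1).* **Inner memories.** Consider the stored memories with $L_i\le L/2$. By Lemma A.1(4), the balls of radius $L^{-4}/2$ around them cover each point at most twice. Each has volume at least $|S^n|(2L^4)^{-d}/d$. They all lie in a ball of volume at most $|S^n|e^{n(L/2+1)}$. Their number is therefore at most $e^{(1/2+o(1))nL}\le M$.

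**Outer memories.** Divide the remaining stored memories into layers
$$\mathcal L_\ell=\{i:L-(\ell+1)/d<L_i\le L-\ell/d\},\qquad0\le\ell\le dL .$$
Fix $i\in\mathcal L_\ell$ and a well $(r,v)$ storing $x_i$. Since $f_i\le CL^3$, formula (1) gives $|L_i-r|=O(\log L)$ and $|u_i-v|=o(1)$.

The angular component of $\nabla E_i$ has length $\sinh L_i\sin\varphi$, where $\varphi$ is the angle between $u_i$ and $v$. Here $\sin^2\varphi\ge|u_i-v|^2/2$. With $\sigma=\sinh L_i/\sinh L\le1$, Lemma A.1(3) yields
$$\kappa(r)\,\sigma^2|u_i-v|^2\le2. \tag{10}$$

Define $k_\ell=\kappa_0$ if $d\ge L$. If $d<L$, define $k_\ell=\kappa_0\min(1,C_1e^{-\ell/d})$ for a large constant $C_1$. We claim that
$$\kappa(r)\le k_\ell,\qquad \cosh(L_j-r)-\cosh(L_i-r)\le C\quad\text{for all }j\in\mathcal L_\ell\text{ with }L_j\le L_i. \tag{11}$$
Lemma A.1(1) always gives $\kappa(r)\le\kappa_0$. For the rest, we distinguish two cases.

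- If $d\ge L$, the difference in (11) is at most $(e^{1/d}-1)f_i\le C$.
- If $d<L$, Lemma A.1 gives $|\nabla E_i|\le C\sqrt L$. Since $\partial_rE_i\ge\lambda r-\sinh(L_i-r)$, we get $\sinh(L_i-r)\ge\lambda L/3$. Thus $r\le L_i-\log L+C$. This implies $r<L_j$, so the difference is nonpositive. It also implies $r\le r_0-\ell/d+C$, so $\kappa(r)\le k_\ell$.

Take $j$ as in (11). Write $\Delta=|u_i-u_j|$ and $k'_\ell=(1+n^{-1/2})k_\ell$. Using $\sinh L_j\le\sinh L_i$, then (10), then the arithmetic–geometric mean inequality,
$$\begin{aligned}\theta(f_j-f_i)&\le C+\tfrac12\kappa(r)\sigma\big(|u_j-v|^2-|u_i-v|^2\big)\\&\le C+\tfrac12k_\ell\Delta^2+\sqrt{2k_\ell}\,\Delta\\&\le C+\sqrt n+\tfrac12k'_\ell\Delta^2 .\end{aligned}$$
At this well, $\sum_je^{-\theta(f_j-f_i)}=1/w_i<2$. Hence
$$\sum_{j\in\mathcal L_\ell,\ L_j\le L_i}e^{-k'_\ell|u_i-u_j|^2/2}\le Ce^{\sqrt n}.$$

Sum over $i\in\mathcal L_\ell$. By symmetry, dropping the restriction $L_j\le L_i$ at most doubles the total. Lemma B.3 and (4), which applies because $k_\ell\ge\kappa_0e^{-L}$, now give
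$$|\mathcal L_\ell|\le\frac{Ce^{\sqrt n}}{\Phi(k'_\ell)}\le Ce^{3\sqrt n/2}(k_\ell/\kappa_0)^{n/2}M .$$
Finally, $\sum_\ell(k_\ell/\kappa_0)^{n/2}$ is at most $2d^2$ when $d\ge L$, and at most $Cd$ when $d<L$. $\square$

*Proof of Theorem 3.1(2) and (3).* By (4),
$$\mathbb EI_i\le N\Phi((1-3\eta)\kappa_0)\le2e^{\sqrt d}N/M.$$
Markov's inequality gives $\mathbb P(I_i>e^{-C_0\sqrt d})\le e^{C\sqrt d}N/M$, and Proposition B.2 proves (2).

For (3), take $N=\lfloor e^{-C\sqrt d}M/2\rfloor$. In some realization, at least half of the memories satisfy $I_i\le e^{-C_0\sqrt d}$. Delete the others. This only decreases each remaining $I_i$, so Proposition B.2 applies to every remaining memory. $\square$

### B.4. Thresholds for random memories

We use the following form of Theorem 1 of Arratia, Goldstein and Gordon (1989). Let $X_\alpha$ be indicators, each independent of the family of those outside a neighborhood $\mathcal N_\alpha\ni\alpha$. The total variation distance from $\sum_\alpha X_\alpha$ to the Poisson law of equal mean is at most
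$$2\sum_\alpha\Big(\sum_{\beta\in\mathcal N_\alpha}\mathbb EX_\alpha\,\mathbb EX_\beta+\sum_{\beta\in\mathcal N_\alpha\setminus\{\alpha\}}\mathbb E[X_\alpha X_\beta]\Big).$$

**Lemma B.4** (Close pairs)**.** *If $q(D)\to0$ and $N^2q(D)/2\to\mu<\infty$, the number of pairs of random memories within distance $D$ converges in law to $\mathrm{Poisson}(\mu)$.*

*Proof.* Let the neighborhood of a pair consist of the pairs that meet it. By rotational invariance, the events for two distinct overlapping pairs are independent. The bound above is at most $4N^3q(D)^2$, which tends to $0$. $\square$

*Proof of Theorem 3.2.* **Finite $\tau$.** By (3), $q(10\sqrt L)=e^{-(1+o(1))nL}$. By (6), the probability that some memory has two others within $10\sqrt L$ is at most
$$N^3q(10\sqrt L)^2\le e^{-(1/2+o(1))nL}.$$
Outside this event, the memories split into isolated points and isolated pairs, and the associated balls $\Omega$ are disjoint. By Lemma A.1(2), every well lies in one of these balls.

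Put $a_{ij}=\sqrt{\kappa_1}|u_i-u_j|/2$. By (3),
$$\mathbb P(a_{ij}<1)=Q(\kappa_1^{-1/2})\sim2/N_*^2.$$
Also by (3), the expected number of pairs with $|a_{ij}^2-1|<L^{-4}$ is $O(nL^{-4})=o(1)$.

Let $W$ count the pairs with $a_{ij}<1$. These pairs are at distance $O(\log L)$, so they are among the isolated pairs. By Proposition B.1, with probability tending to $1$, there are exactly $N-W$ wells, and all memories are stored if and only if $W=0$. Lemma B.4 gives $W\Rightarrow\mathrm{Poisson}(\tau^2)$.

For $\tau=\infty$, we may pass to subsequences and treat two ranges separately.

**Infinite $\tau$ with $N\le e^{0.9nL}$.** Fix $\tau'<\infty$ and expose the first $\lceil\tau'N_*\rceil$ memories. With probability $1-e^{-\tau'^2}-o(1)$, they contain an isolated pair with $a^2\le1-L^{-4}$. Choose one such pair. The remaining memories leave it isolated with probability at least $1-Nq(10\sqrt L)\to1$.

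By Lemma A.1(3), a well storing either member of the pair must lie in its ball $\Omega$. That ball contains only one well, so some memory is not stored. Now let $\tau'\to\infty$.

**Infinite $\tau$ with $N>e^{0.9nL}$.** Take three disjoint groups of $m=\lfloor N/3\rfloor$ memories. Let $X$ count the triples $(i,j,k)$, with one index from each group, such that $x_j$ and $x_k$ are both within $L^{-4}$ of $x_i$. With $q=q(L^{-4})=e^{-(1+o(1))nL}$, we have $\mathbb EX=m^3q^2$.

By rotational invariance, the events for two triples sharing at most one index are independent. For two triples sharing exactly two indices, the joint probability is at most $q^3$. Hence
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac1{m^3q^2}+\frac3{m^2q}\longrightarrow0 .$$
So $X>0$ with probability tending to $1$. By Lemma A.1(4), some memory is then not stored. $\square$

*Proof of Theorem 3.3.* The balls are disjoint exactly when no two memories are within $2\rho$. By Lemma B.4, this has probability tending to $e^{-\tau^2}$ for finite $\tau$. Disjointness is monotone in $N$, which settles the case $\tau=\infty$.

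Let $\tau<\infty$. By (3), $N\le e^{L^4}$, and the expected number of pairs with distance in $(2\rho,2\rho+L^{-4}]$ is $O(nL^{-4})=o(1)$. It therefore suffices to show that the balls are retrieval basins whenever all distances exceed $2\rho+L^{-4}$.

In that case, on $\bar B(x_i,\rho)$ and for $j\ne i$,
$$f_j-f_i\ge L^{-4}\sinh\rho\ge L^6/3,\qquad f_j\le e^{3L}.$$
Hence $\sum_{j\ne i}w_jf_j^2=o(1)$, uniformly. By (2), on this ball we have $w_i=1-o(1)$, $\nabla E=\nabla E_i+o(1)$ and $\operatorname{Hess}E\succeq\lambda g$. On the boundary, the outward component of $\nabla E$ is at least
$$\sinh\rho-2\lambda L-o(1)>0.$$

If a $C^1$ vector field points strictly inward on the boundary of a closed geodesic ball, all sufficiently small exponential steps along it map the ball into its interior (Hao et al., 2026, Proposition B.3). Applied to $-\nabla E$, this gives one-step invariance. The ball is also convex and invariant under the flow, and $E$ is strongly convex on it. It therefore contains a unique well, which attracts the whole ball and stores $x_i$. $\square$
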